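\documentclass[a4paper, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\chaos}{\mathfrak{C}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{The optimal growth of the constant in De Jong's bound by connected quadruples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a functional of conditionally independent random variables, with conditional mean zero and conditional variance one, whose chaos decomposition stops at order $m$. Let $\tau$ be the sum of the absolute values of the mixed moments of its Hoeffding components over connected quadruples. Under auxiliary hypotheses, Decreusefond and Vuong state the bound $C_m\sqrt{\tau}$ for its 1-Wasserstein distance to the normal law, with $C_m$ quadratic in $m$. We drop these hypotheses and show that the best constant is then of order exactly $m^{1/4}$. It is of order $(m/\ell)^{1/4}$ if the decomposition starts at order $\ell$. With no restriction on the degree, the best bound for $\tau\le1$ is of order $\tau^{1/4}$. The lower bounds already hold for independent variables. They come from a Rademacher polynomial with random coefficients, whose fifth moment given the signs oscillates rapidly as a function of their sum. When the conditional variance is random, an additional term is necessary, and we supply it.
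\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:introduction}

A square-integrable functional of independent random variables is an orthogonal sum of components $W_I$, indexed by the finite sets $I$ of coordinates. Grouping them by the size of $I$ gives the chaos decomposition of the Malliavin calculus on product spaces \cite{DH,Dobler}. Normal approximation on these spaces is governed by quantities of the fourth order. On a single chaos, De Jong's theorem \cite{deJong90} asks for small influences and a fourth moment close to $3$, and D\"obler and Peccati \cite{DP} gave it a rate. When several chaoses are present, as for subgraph counts, De Jong \cite{deJong96} worked instead with the sum
\[
  \tau(F)=\sum_{(I,J,K,L)\text{ connected}}\bigl|\E[W_IW_JW_KW_L]\bigr|.
\]

Decreusefond and Vuong \cite{DV} extended this calculus to variables which are independent given a latent variable $Z$. Their second quantitative De Jong theorem \cite[Section~4.4]{DV} is the basis of their results on random hypergraphs. Under auxiliary hypotheses called (EGF), (H1) and (H2), it states that a normalized functional in the first $m$ chaoses satisfies
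\begin{equation}
  \label{eq:DV}
  d_W(F,\Normal(0,1))\le C_m\sqrt{\tau(F)},
\end{equation}
where $C_m$ depends on $m$ alone and grows quadratically. For independent variables, Privault and Serafin \cite[Theorem~4.1]{PS} have a related bound, applied to hypergraphs in \cite{MNS}. It involves other fourth-order sums, and its constant also depends on the degree. We know of no earlier result showing that the constant in \eqref{eq:DV} has to grow at all.

We determine its order. Suppose that $F$ has conditional mean zero and conditional variance one, and that its components have orders between $\ell$ and $m$. With no auxiliary hypothesis, we prove that
\begin{equation}
  \label{eq:intro}
  d_W(F,\Normal(0,1))\le
  \min\Bigl\{7\,(m/\ell)^{1/4}\sqrt{\tau(F)},\ \sqrt2\,\tau(F)^{1/4}\Bigr\}
\end{equation}
(Theorem~\ref{thm:upper}). Our main result is that neither exponent $1/4$ can be improved. For every $\alpha\in[\ell/m,1]$, we construct such a functional, of independent variables, with $\tau(F)\le\alpha$ and at distance at least $c\,\alpha^{1/4}$ from the normal law (Theorem~\ref{thm:lower}). The best constant on this class is therefore of order $(m/\ell)^{1/4}$. The loss occurs at small scales only: for the Zolotarev distance of order $r\in(1,2]$, the best constant is of order $(m/\ell)^{(2-r)/4}$. If the conditional variance is random, \eqref{eq:DV} fails as it stands (Example~\ref{ex:variance}), and Theorem~\ref{thm:upper} contains the missing term.

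The second bound in \eqref{eq:intro} is classical in substance. It combines De Jong's martingale approach \cite{deJong90} with the embedding argument of Heyde and Brown \cite{HB}. For the first one, we apply Stein's method, in the manner of \cite{BKR,Chatterjee}, to a random block of coordinates only. This produces a Gaussian term which smooths the rest of the functional. Smoothing a martingale by a last Gaussian increment is a device used in \cite{Bolthausen,Rollin}, and random restrictions are standard in the analysis of Boolean functions \cite{ODonnell}.

The closest precedents for the lower bound are the extremal martingales of Bolthausen \cite{Bolthausen}, Haeusler \cite{Haeusler} and Mourrat \cite{Mourrat}. From this line of work we take the idea of adding to a nearly Gaussian sum a small term whose law depends on the precise position of that sum. Those examples control martingale characteristics, which is much less than controlling $\tau$, since $\tau$ allows no cancellation between quadruples. The new point is a perturbation which follows the sum at a fine scale and still has a small connected sum. It uses homogeneous sums with random coefficients, the class considered in \cite{DV}.

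Section~\ref{sec:connected} fixes the framework and collects the estimates in which $\tau$ appears. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the construction and the optimal constants.

\section{Connected quadruples}
\label{sec:connected}

\subsection{Preliminaries}

Let $A$ be a finite or countable set. The variables $Z$ and $(X_a)_{a\in A}$ take values in Polish spaces, and the $X_a$ are independent given $Z$. The independent case is that of a constant $Z$. A functional is a square-integrable function of $(Z,X)$. We write $\mathcal G^a=\sigma(Z,X_b,\,b\neq a)$ and $D_aF=F-\E[F\,|\,\mathcal G^a]$.

Hoeffding's decomposition, applied given $Z$ (see \cite[Section~2.3]{DV}), reads
\[
  F=\E[F\,|\,Z]+\sum_I W_I .
\]
The sum runs over the finite nonempty subsets of $A$. The component $W_I$ is a function of $Z$ and $(X_a)_{a\in I}$, and $\E[W_I\,|\,\mathcal G^a]=0$ for $a\in I$. Distinct components are orthogonal given $Z$, and
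\[
  D_aF=\sum_{I\ni a}W_I .
\]
For integers $1\le\ell\le m$, we denote by $\chaos_{[\ell,m]}$ the sum of the chaoses of orders $\ell$ to $m$. It consists of the functionals with $\E[F\,|\,Z]=0$ and $W_I=0$ unless $\ell\le|I|\le m$. We put $\sigma_Z^2=\var(F\,|\,Z)$.

The 1-Wasserstein distance $d_W(U,V)$ is the supremum of $|\E h(U)-\E h(V)|$ over the 1-Lipschitz functions $h$. The Kolmogorov distance $d_K$ is the supremum over the indicators of half-lines. For $1<r\le2$, the Zolotarev distance $\zeta_r$ is the supremum over the $h\in C^1$ such that $|h'(x)-h'(y)|\le|x-y|^{r-1}$. We use the same notation for variables and for their laws. The letter $N$ stands for a standard normal variable, independent of everything else.

\begin{definition}[Connected sum \cite{deJong96,DV}]
An ordered quadruple $(I_1,I_2,I_3,I_4)$ of nonempty sets, not necessarily distinct, is connected if the graph on $\{1,2,3,4\}$ which joins $i$ to $j$ when $I_i\cap I_j\ne\emptyset$ is connected. We set
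\[
  \tau(F)=\sum_{(I,J,K,L)\text{ connected}}\bigl|\E[W_IW_JW_KW_L]\bigr|,
\]
with $\tau(F)=+\infty$ if some component is not in $L^4$.
\end{definition}

Note that deleting components of $F$ cannot increase $\tau(F)$.

\subsection{Quadratic forms in the components}

\begin{lemma}
\label{lem:forms}
Assume that $A$ is finite and that $\tau(F)<\infty$.
\begin{enumerate}
\item If $\mathcal P$ is a set of pairs $(I,J)$ such that $I\cap J\neq\emptyset$, then
\[
  \E\Bigl[\var\Bigl(\sum_{(I,J)\in\mathcal P}W_IW_J\Bigm|Z\Bigr)\Bigr]\le\tau(F).
\]
\item Given a total order on $A$, let $Y_a=\sum_{I:\,\max I=a}W_I$. Then
\[
  \sum_{a\in A}\E[Y_a^4]\le\tau(F)
  \quad\text{and}\quad
  \sum_{a\in A}\E[Y_a^2(D_aF)^2]\le\tau(F).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:forms}]
The conditional variance is the sum, over $(I,J)$ and $(K,L)$ in $\mathcal P$, of
\[
  \E[W_IW_JW_KW_L\,|\,Z]-\E[W_IW_J\,|\,Z]\,\E[W_KW_L\,|\,Z].
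\]
This difference vanishes if $I\cup J$ and $K\cup L$ are disjoint. Otherwise the quadruple is connected. The subtracted product is nonnegative, because it is zero unless $I=J$ and $K=L$. We drop it and take expectations, which gives the first item.

For the second item, we expand the products. Each quadruple that occurs has the common element $a$, so it is connected. It occurs for only one value of $a$, namely the maximum of its first set.
\end{proof}

\section{Normal approximation}
\label{sec:upper}

\subsection{Smoothed martingales}

The following lemma rests on the embedding method of \cite{HB}.

\begin{lemma}
\label{lem:martingale}
Let $M=\sum_kY_k$ be a finite sum of martingale differences in $L^4$. Put $v=\E[M^2]$ and
\[
  \chi=\Bigl(\var\sum_kY_k^2\Bigr)^{1/2}+\Bigl(\sum_k\E[Y_k^4]\Bigr)^{1/2}.
\]
For every $\varepsilon>0$ and every $h\in C^2$ with bounded second derivative,
\begin{align}
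  d_W(M,\sqrt v\,N)&\le\sqrt\chi, \label{eq:mart1}\\
  |\E h(M)-\E h(\sqrt v\,N)|&\le\tfrac12\|h''\|_\infty\,\chi, \label{eq:mart2}\\
  d_W\bigl(M+\varepsilon N,\sqrt{v+\varepsilon^2}\,N\bigr)&\le\chi/\varepsilon. \label{eq:mart3}
\end{align}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:martingale}]
We use the Skorokhod embedding \cite[Appendix~I]{HH} in the following form. Given $Y_1,\dots,Y_{k-1}$, the law of $Y_k$ is centered, so it is a mixture of centered laws with at most two atoms. Draw one of them, run a Brownian motion until its increment hits an atom, and call $S_k$ the time this takes. We obtain a Brownian motion $\beta$ in a filtration $(\mathcal F_u)$, and stopping times $S_1+\dots+S_k$. The increments of $\beta$ between these times have the joint law of $(Y_k)$, and we identify them with the $Y_k$.

For the exit time $\varsigma$ from a bounded interval around the origin, It\^o's formula gives
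\[
  \E[\beta_\varsigma^2-\varsigma]=0,\qquad
  \E[(\beta_\varsigma^2-\varsigma)^2]=4\,\E\int_0^\varsigma\beta_u^2\dif u=\tfrac23\,\E[\beta_\varsigma^4].
\]
Hence the $Y_k^2-S_k$ are martingale differences with second moments $\frac23\E[Y_k^4]$. The stopping time $S=\sum_kS_k$ therefore satisfies
\[
  \beta_S=M,\qquad \E|S-v|\le\|S-v\|_2\le\chi .
\]
Now \eqref{eq:mart1} follows from $\E[(\beta_S-\beta_v)^2]=\E|S-v|$. Similarly, \eqref{eq:mart2} follows from the identity $\E h(\beta_S)-\E h(\beta_v)=\frac12\E\int_v^Sh''(\beta_u)\dif u$.

For \eqref{eq:mart3}, let $h$ be 1-Lipschitz, $w=v+\varepsilon^2$ and $H=\{S>w\}$. By the strong Markov property, $\beta_{S+\varepsilon^2}$ has the law of $M+\varepsilon N$. On $H^c$, given $\mathcal F_S$, the variables $\beta_{S+\varepsilon^2}$ and $\beta_w$ are Gaussian with the same mean. Their standard deviations differ by $|\varepsilon-\sqrt{w-S}|\le|S-v|/\varepsilon$. Thus
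\[
  \bigl|\E[\ind_{H^c}(h(\beta_{S+\varepsilon^2})-h(\beta_w))]\bigr|\le\varepsilon^{-1}\E[\ind_{H^c}|S-v|].
\]
The event $H$ belongs to $\mathcal F_w$, and $S-v>\varepsilon^2$ on $H$. By the Cauchy--Schwarz inequality,
\[
  \E[\ind_H|\beta_{S+\varepsilon^2}-\beta_w|]
  \le\PP(H)^{1/2}\,\E[\ind_H(S-v)]^{1/2}
  \le\varepsilon^{-1}\E[\ind_H|S-v|].
\]
Adding the two estimates gives \eqref{eq:mart3}.
\end{proof}

\subsection{An abstract bound for a block of coordinates}

In this subsection $A$ is finite, $\E[F\,|\,Z]=0$ and $\tau(F)<\infty$. We consider the random distance
\[
  \Delta_Z=d_W\bigl(\mathcal L(F\,|\,Z),\Normal(0,\sigma_Z^2)\bigr).
\]
To a subset $B$ of $A$ we attach the variance which involves $B$, and the total influence of $B$:
\[
  v_B=\sum_{I:\,I\cap B\neq\emptyset}\E[W_I^2\,|\,Z],\qquad
  \iota_B=\sum_I|I\cap B|\,\E[W_I^2\,|\,Z].
\]
We have $v_B\le\iota_B=\sum_{a\in B}\E[(D_aF)^2\,|\,Z]$.

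\begin{proposition}[Block bound]
\label{prop:block}
For every $B\subset A$, there is a $\sigma(Z)$-measurable variable $\Theta_B\ge0$ such that $\E[\Theta_B^2]\le16\,\tau(F)$ and, almost surely,
\begin{equation}
  \label{eq:block}
  v_B\,\Delta_Z\le\sqrt{\iota_B}\;\Theta_B .
\end{equation}
\end{proposition}

\begin{proof}[Proof of proposition~\ref{prop:block}]
Order $A$ so that the elements of $B$ come last, and define $Y_a$ as in lemma~\ref{lem:forms}. These are martingale differences given $Z$. We write $F=M+U$ with
\[
  M=\sum_{a\notin B}Y_a=\sum_{I\cap B=\emptyset}W_I,\qquad U=\sum_{a\in B}Y_a,
\]
and we introduce
\[
  Q=\sum_{a\notin B}Y_a^2=\sum_{\max I=\max J\notin B}W_IW_J,\qquad
  T=\sum_{a\in B}Y_aD_aF=\sum_{\max I\in J\cap B}W_IW_J .
\]
Let $\Theta_B=\theta_1+\theta_2+\theta_3+\theta_4$, where the $\theta_i\ge0$ are defined by
\begin{align*}
  \theta_1^2&=\var(Q\,|\,Z), & \theta_2^2&=\sum_{a\notin B}\E[Y_a^4\,|\,Z],\\
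  \theta_3^2&=\var(T\,|\,Z), & \theta_4^2&=\sum_{a\in B}\E[Y_a^2(D_aF)^2\,|\,Z].
\end{align*}
Lemma~\ref{lem:forms} gives $\E[\theta_i^2]\le\tau(F)$ for each $i$, hence $\E[\Theta_B^2]\le16\,\tau(F)$.

In the rest of the proof, all laws and expectations are conditional on $Z$. We may assume that $\varepsilon=\sqrt{v_B}$ is positive. Let $h$ be 1-Lipschitz. For each real $y$, the Stein equation
\[
  \varepsilon^2f_y'(u)-uf_y(u)=h(y+u)-\E h(y+\varepsilon N)
\]
has a solution with $\|f_y'\|_\infty\le1/\varepsilon$ and $\|f_y''\|_\infty\le2/\varepsilon^2$. This is the standard estimate for $\varepsilon=1$ \cite[Lemma~2.4]{CGS}, after a change of scale.

For $a\in B$, the variables $M$ and $U-D_aF$ are $\mathcal G^a$-measurable, whereas $\E[Y_a\,|\,\mathcal G^a]=0$. Therefore
\[
  \E[Uf_M(U)]=\sum_{a\in B}\E\bigl[Y_a\bigl(f_M(U)-f_M(U-D_aF)\bigr)\bigr].
\]
Taylor's formula and the Cauchy--Schwarz inequality yield
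\[
  \bigl|\E[Uf_M(U)]-\E[Tf_M'(U)]\bigr|
  \le\varepsilon^{-2}\sum_{a\in B}\E\bigl[|Y_a|(D_aF)^2\bigr]
  \le\varepsilon^{-2}\sqrt{\iota_B}\;\theta_4 .
\]
By orthogonality $\E[T]=\varepsilon^2$, so the Stein equation at $(y,u)=(M,U)$ gives
\[
  d_W(F,M+\varepsilon N)\le\varepsilon^{-1}\theta_3+\varepsilon^{-2}\sqrt{\iota_B}\;\theta_4 .
\]
Since $\E[M^2]+\varepsilon^2=\sigma_Z^2$, we also have, by \eqref{eq:mart3},
\[
  d_W(M+\varepsilon N,\sigma_ZN)\le\varepsilon^{-1}(\theta_1+\theta_2).
\]
We add these two bounds, multiply by $\varepsilon^2$ and use $\varepsilon\le\sqrt{\iota_B}$.
\end{proof}

\subsection{Quantitative De Jong's theorem}

We now choose the block at random, with two different densities. A dense block is efficient when the total influence of $F$ is small, and a sparse block when it is large. The total influence disappears from the product of the two bounds.

\begin{theorem}[Upper bounds]
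\label{thm:upper}
Let $F$ satisfy $\E[F\,|\,Z]=0$, and put $\nu=\E|\sigma_Z^2-1|$. Then
\begin{equation}
  \label{eq:upper-free}
  d_W(F,\Normal(0,1))\le\sqrt2\,\tau(F)^{1/4}+\nu .
\end{equation}
If $F\in\chaos_{[\ell,m]}$, then
\begin{equation}
  \label{eq:upper-degree}
  d_W(F,\Normal(0,1))\le7\,(m/\ell)^{1/4}\sqrt{\tau(F)}+2\nu .
\end{equation}
If in addition $\sigma_Z=1$ almost surely, then for $1<r\le2$,
\begin{equation}
  \label{eq:upper-zolotarev}
  \zeta_r(F,\Normal(0,1))\le8\,(m/\ell)^{(2-r)/4}\sqrt{\tau(F)} .
\end{equation}
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:upper}]
We may assume that $\tau=\tau(F)$ is finite. If finite sets $A_k$ increase to $A$, the sums $\sum_{I\subset A_k}W_I$ converge to $F$ in $L^2$, and their connected sums are at most $\tau$. It is thus enough to treat a finite $A$. Conditioning on $Z$ gives
\begin{equation}
  \label{eq:condition}
  d_W(F,\Normal(0,1))\le\E\bigl[\Delta_Z+|\sigma_Z-1|\bigr].
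\end{equation}

Fix an order on $A$ and apply lemma~\ref{lem:martingale}, given $Z$, to $F=\sum_aY_a$. The corresponding variable $\chi$ satisfies $\E[\chi]\le2\sqrt\tau$ by lemma~\ref{lem:forms}. Then \eqref{eq:mart1} gives $\E[\Delta_Z]\le\sqrt2\,\tau^{1/4}$. Since $|\sigma_Z-1|\le|\sigma_Z^2-1|$, this proves \eqref{eq:upper-free}.

Suppose now that $F\in\chaos_{[\ell,m]}$. Let $B$ contain each index independently with probability $p$, and write $\E_p$ for the average over $B$ alone. We put
\[
  \bar\Theta_p=\bigl(\E_p[\Theta_B^2]\bigr)^{1/2},\qquad\text{so that}\qquad\E[\bar\Theta_p^2]\le16\,\tau .
\]
We have $\E_p[\iota_B]=p\,\iota_A$. With $c_1=1-e^{-1}$, the block meets a given set $I$ with probability
\[
  1-(1-p)^{|I|}\ge c_1\min(1,p|I|).
\]
Hence $\E_{1/\ell}[v_B]\ge c_1\sigma_Z^2$ and $\E_{1/m}[v_B]\ge c_1\iota_A/m$. We average \eqref{eq:block} for these two densities and use the Cauchy--Schwarz inequality:
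\[
  c_1\,\sigma_Z^2\,\Delta_Z\le\sqrt{\iota_A/\ell}\;\bar\Theta_{1/\ell},
  \qquad
  c_1\,\frac{\iota_A}{m}\,\Delta_Z\le\sqrt{\iota_A/m}\;\bar\Theta_{1/m}.
\]
Multiplying these inequalities, we get
\[
  c_1^2\,\sigma_Z^2\,\Delta_Z^2\le\sqrt{m/\ell}\;\bar\Theta_{1/\ell}\,\bar\Theta_{1/m}.
\]
This also holds when $\iota_A=0$, since then $\sigma_Z=0$. By H\"older's inequality,
\[
  \E[\sigma_Z\Delta_Z]\le\frac4{c_1}\,(m/\ell)^{1/4}\sqrt\tau\le7\,(m/\ell)^{1/4}\sqrt\tau .
\]
Finally $\Delta_Z\le2\sigma_Z$, so
\[
  \Delta_Z+|\sigma_Z-1|\le\sigma_Z\Delta_Z+(2\sigma_Z+1)|\sigma_Z-1|\le\sigma_Z\Delta_Z+2|\sigma_Z^2-1| .
\]
Together with \eqref{eq:condition}, this proves \eqref{eq:upper-degree}.

For the last bound, let $h$ be a test function for $\zeta_r$. Put $\varepsilon=(\ell/m)^{1/4}$ and $h_\varepsilon(x)=\varepsilon^{-1}\int_0^\varepsilon h(x+y)\dif y$. Then $\|h'-h_\varepsilon'\|_\infty\le\varepsilon^{r-1}$ and $\|h_\varepsilon''\|_\infty\le\varepsilon^{r-2}$. We apply \eqref{eq:upper-degree} to $h-h_\varepsilon$, and \eqref{eq:mart2}, given $Z$, to $h_\varepsilon$. The two errors are at most $7\varepsilon^{r-2}\sqrt\tau$ and $\varepsilon^{r-2}\sqrt\tau$.
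\end{proof}

On a single chaos, the constant in \eqref{eq:upper-degree} does not depend on the order. For the standardized number of copies of a hypergraph with $e$ hyperedges, in a random hypergraph with independent hyperedges, we may take $\ell=1$, $m=e$ and $\nu=0$. In general the term $\nu$ cannot be omitted.

\begin{example}[Random conditional variance]
\label{ex:variance}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Let $Z>0$ be independent of them, with $Z^2$ uniform on $\{1/2,3/2\}$. Put $X_k=Z\xi_k$ and $F=n^{-1/2}\sum_kX_k$. This functional lies in the first chaos and has variance one. It satisfies the auxiliary hypotheses of \cite{DV}, recalled in remark~\ref{rem:hypotheses}, uniformly in $n$. We have $\tau(F)=5/(4n)$, but $F$ converges in law to $ZN$, which is not normal. So \eqref{eq:DV} needs either $\sigma_Z=1$ or an additional term.
\end{example}

\section{Optimality}
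\label{sec:lower}

Throughout this section, $s=10^{-4}$ and $t_0=2s^{-3}$. We make no attempt to optimize absolute constants. For an integer $t\ge t_0$, we set
\[
  n=t^6,\qquad \eta=t^{-2},\qquad \delta=10\,\eta .
\]
Let $\xi_1,\dots,\xi_n$ be independent uniform signs and $G=n^{-1/2}\sum_k\xi_k$, so that
\[
  \prod_{k=1}^ne^{i\eta\xi_k}=e^{itG}.
\]
We shall add to $G$ a term of size $1/t$ whose law, given the signs, depends on $e^{itG}$. This distorts the law of the sum at the scale $1/t$. The difficulty is to keep the connected sum of order $t^{-4}$ and the degree of order $t^4$.

\subsection{A random factor}

A function on $\{-1,1\}$ can be written $f(x)=a+bx$. For $f(x)=e^{i\eta x}$, the product $\bar ab$ is nonzero and its square is negative. The first defect correlates the coefficients of a product of such factors. The second creates signs in its fourth moment, which the absolute values in $\tau$ would turn into a large loss. We remove both defects by modifying the factor with a probability of order $\eta$.

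\begin{definition}
\label{def:factor}
Let
\[
  \gamma=\frac{\sin2\eta}{\sin2\eta+\sin(\pi/5+2\eta)}\le4\eta .
\]
The random function $f:\{-1,1\}\to\mathbb C$ is defined by
\[
  f(x)=
  \begin{cases}
    e^{i\eta x} & \text{with probability }(1-2\delta)(1-\gamma),\\
    e^{i(\eta-2\pi/5)x} & \text{with probability }(1-2\delta)\gamma,\\
    e^{i\eta x}\,\ind_{\{x=1\}} & \text{with probability }\delta,\\
    e^{i\eta x}\,\ind_{\{x=-1\}} & \text{with probability }\delta .
  \end{cases}
\]
\end{definition}

\begin{lemma}
\label{lem:factor}
Write $f(x)=a+bx$.
\begin{enumerate}
\item For each $x\in\{-1,1\}$, the variable $e^{-i\eta x}f(x)$ is zero with probability $\delta$, and is a fifth root of unity otherwise.
\item $\E[\bar ab]=0$.
\item $\E[|a|^2+|b|^2]=1-\delta$ and $\delta/2\le\E|b|^2\le\delta$.
\item $\E|a|^4+4\,\E|ab|^2+2\,\bigl|\E[\bar a^2b^2]\bigr|+\E|b|^4=1-\delta$.
\end{enumerate}
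\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:factor}]
The first item is read from the definition. For $f(x)=e^{i\phi x}$ we have $a=\cos\phi$, $b=i\sin\phi$ and $\bar ab=\frac i2\sin2\phi$. In the last two cases of the definition, $|a|=|b|=\frac12$, and $\bar ab$ equals $\frac14$ and $-\frac14$ respectively. Since $\sin(2\eta-4\pi/5)=-\sin(\pi/5+2\eta)$, the choice of $\gamma$ gives the second item.

The third item follows from $|a|^2+|b|^2=\frac12(|f(1)|^2+|f(-1)|^2)$ and from
\[
  \delta/2\le\E|b|^2\le\delta/2+\eta^2+\gamma\le\delta .
\]

For the last item, note that $\bar a^2b^2$ is real in each case, and that
\[
  \E[\bar a^2b^2]\ge\frac\delta8-\eta^2-\frac\gamma4\ge\frac\eta4-\eta^2>0 .
\]
The absolute value may therefore be removed. It remains to use the identity
\[
  |a|^4+4|ab|^2+2\re(\bar a^2b^2)+|b|^4=\tfrac12\bigl(|f(1)|^4+|f(-1)|^4\bigr),
\]
whose right-hand side has expectation $1-\delta$.
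\end{proof}

\subsection{A homogeneous sum with random coefficients}

Put
\[
  P=\lceil(1-\delta)^{-n}\rceil,\qquad\lambda=P(1-\delta)^n\in[1,2].
\]
For $j\le P$ and $k\le n$, let $f_{jk}(x)=a_{jk}+b_{jk}x$ be a copy of $f$, and let $\omega_j$ be uniform on the fifth roots of unity. All these variables are independent of each other and of the signs. We gather them in a single coordinate $X_0$, which takes finitely many values. We define
\[
  R=\sum_{j=1}^PR_j,\qquad R_j=\re\Bigl(\omega_j\prod_{k=1}^nf_{jk}(\xi_k)\Bigr).
\]
For $S\subset\{1,\dots,n\}$, let $\xi_S=\prod_{k\in S}\xi_k$. Then $R=\sum_S\widehat R(S)\,\xi_S$, where the coefficients are the following functions of $X_0$:
\[
  \widehat R(S)=\sum_{j=1}^P\widehat R_j(S),\qquad
  \widehat R_j(S)=\re\bigl(\omega_ju_j(S)\bigr),\qquad
  u_j(S)=\prod_{k\in S}b_{jk}\prod_{k\notin S}a_{jk}.
\]

\begin{lemma}[Moments of the coefficients]
\label{lem:coefficients}
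Let $q=\E|b|^2/(1-\delta)$, which lies in $[\delta/2,2\delta]$.
\begin{enumerate}
\item Every product of one or three coefficients $\widehat R(S)$ has mean zero.
\item $\E[\widehat R(S)\widehat R(S')]=\ind_{\{S=S'\}}\,\frac\lambda2\,q^{|S|}(1-q)^{n-|S|}$.
\item With $\triangle$ denoting the symmetric difference,
\[
  \sum_{S_1\triangle S_2\triangle S_3\triangle S_4=\emptyset}\Bigl|\E\prod_{i=1}^4\widehat R(S_i)\Bigr|\le4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:coefficients}]
We have $\E[\omega_j^k]=0$ for $1\le|k|\le4$. Write each real part as a half-sum of conjugates. In a product of at most four variables $\widehat R_j(S)$ with the same $j$, only the terms with as many factors $\omega_j$ as $\bar\omega_j$ survive in expectation. With the independence in $j$, this gives the first item. It also gives
\[
  \E[\widehat R(S)\widehat R(S')]=\frac P2\re\E\bigl[u_1(S)\overline{u_1(S')}\bigr].
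\]
The last expectation is a product over the coordinates. A coordinate of $S\triangle S'$ contributes $\E[\bar ab]$ or its conjugate, which is zero. For $S=S'$, the product is $(1-\delta)^nq^{|S|}(1-q)^{n-|S|}$. This proves the second item.

By independence in $j$,
\begin{equation}
  \label{eq:fourth}
  \E\prod_{i=1}^4\widehat R(S_i)=P\,\E\prod_{i=1}^4\widehat R_1(S_i)
  +\Bigl(1-\frac1P\Bigr)\sum\E[\widehat R(S_{i_1})\widehat R(S_{i_2})]\,\E[\widehat R(S_{i_3})\widehat R(S_{i_4})],
\end{equation}
where the sum is over the three pairings $\{i_1,i_2\},\{i_3,i_4\}$ of $\{1,2,3,4\}$. By the second item, the pairings contribute at most $3(\lambda/2)^2\le3$ in total.

The expectation of $\prod_i\widehat R_1(S_i)$ is $\frac1{16}$ times a sum of six terms. Up to a permutation of the sets, each of them is
\[
  \E\bigl[u_1(S_1)\,u_1(S_2)\,\overline{u_1(S_3)}\,\overline{u_1(S_4)}\bigr].
\]
This is again a product over the coordinates, and the constraint says that each coordinate belongs to an even number of the four sets. A coordinate contributes $\E|a|^4$ if it belongs to none, and $\E|b|^4$ if it belongs to all. It contributes $\E[\bar a^2b^2]$ if it belongs to $S_1,S_2$ only, and the conjugate if it belongs to $S_3,S_4$ only. In the four remaining cases it contributes $\E|ab|^2$. By the last item of lemma~\ref{lem:factor}, the sum of the absolute values over all admissible quadruples is exactly $(1-\delta)^n$. The first term of \eqref{eq:fourth} thus contributes at most $\frac6{16}\lambda\le\frac34$.
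\end{proof}

The phase $e^{itG}$ has left no trace in these estimates. It appears in the fifth moment.

\begin{lemma}[Oscillation]
\label{lem:oscillation}
We have $\E[\sin(5tG+sR)]\ge s^6$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:oscillation}]
Given $\xi=(\xi_k)$, the $R_j$ are independent and identically distributed. By the first item of lemma~\ref{lem:factor}, the product $\prod_kf_{jk}(\xi_k)$ is nonzero with probability $\lambda/P$. In that case it equals $e^{itG}$ times a fifth root of unity, which is absorbed by $\omega_j$. Hence $R_j$ has the law of $\re(\omega_1e^{itG})$ with probability $\lambda/P$, and is zero otherwise.

The first five moments of $\re(\omega_1e^{i\phi})$ are
\[
  0,\qquad\tfrac12,\qquad0,\qquad\tfrac38,\qquad\tfrac1{16}\cos5\phi .
\]
So $\E[R\,|\,\xi]=\E[R^3\,|\,\xi]=0$, and the moments $\E[R^2\,|\,\xi]$ and $\E[R^4\,|\,\xi]$ do not depend on $\xi$. Moreover, since $|R_j|\le1$,
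\[
  \E[R^5\,|\,\xi]=\frac\lambda{16}\cos(5tG),\qquad
  \E[R^6\,|\,\xi]\le\lambda+15\lambda^2+15\lambda^3<6!\,.
\]
By Taylor's formula, there is a real constant $\kappa$ such that
\[
  \Bigl|\E[e^{isR}\,|\,\xi]-\kappa-\frac{i\lambda s^5}{1920}\cos(5tG)\Bigr|\le s^6 .
\]
We multiply by $e^{5itG}$, take expectations and keep the imaginary part. By symmetry $\E[\sin(5tG)]=0$, while
\[
  \E[\cos^2(5tG)]=\tfrac12\bigl(1+\cos^n(10\eta)\bigr)\ge\tfrac12 .
\]
We obtain $\E[\sin(5tG+sR)]\ge s^5/3840-s^6\ge s^6$.
\end{proof}

\begin{proposition}
\label{prop:example}
For every integer $t\ge t_0$, there is a functional $F\in\chaos_{[1,\,40t^4+1]}$ of the independent variables $X_0,\xi_1,\dots,\xi_n$, and a number $\vartheta\in[5t,10t]$, such that
\[
  \E[F^2]=1,\qquad\tau(F)\le10^{-3}\,t^{-4},\qquad\E[\sin(\vartheta F)]\ge s^6/2 .
\]
\end{proposition}

\begin{proof}[Proof of proposition~\ref{prop:example}]
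Let $\epsilon=s/(5t)$ and
\[
  F_0=G+\epsilon R',\qquad R'=\sum_{1\le|S|\le40t^4}\widehat R(S)\,\xi_S .
\]
By the second item of lemma~\ref{lem:coefficients}, $\E[(R-R')^2]$ is at most the probability that a binomial variable with parameters $(n,q)$ falls outside $[1,40t^4]$. As $5t^4\le nq\le20t^4$, Chebyshev's inequality bounds this probability by $1/(nq)\le t^{-4}$. Lemma~\ref{lem:oscillation} then gives
\[
  \E[\sin(5tF_0)]\ge s^6-s\,t^{-2}\ge s^6/2 .
\]

Each $\widehat R(S)$ is a centered function of $X_0$. The Hoeffding components of $F_0$ are therefore of two kinds:
\[
  W_{\{k\}}=n^{-1/2}\xi_k\quad(1\le k\le n),\qquad
  W_{\{0\}\cup S}=\epsilon\,\widehat R(S)\,\xi_S\quad(1\le|S|\le40t^4).
\]
We sort the connected quadruples by their number of components of the second kind, and apply lemma~\ref{lem:coefficients}.
\begin{itemize}
\item If there is none, the four singletons coincide. The contribution is $1/n$.
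\item If there are one or three, the expectation is zero.
\item If there are two, they can be placed in six ways. The expectation vanishes unless both have the same set $S$ and the two singletons are the same $\{k\}$. The quadruple is then connected if and only if $k\in S$. The contribution is at most
\[
  \frac{6\epsilon^2}n\sum_S|S|\,\E[\widehat R(S)^2]=3\lambda q\,\epsilon^2\le120\,\epsilon^2t^{-2}.
\]
\item If there are four, the average over the signs vanishes unless the symmetric difference of the four sets $S$ is empty. The contribution is at most $4\epsilon^4$.
\end{itemize}
Altogether,
\[
  \tau(F_0)\le t^{-6}+120\,\epsilon^2t^{-2}+4\epsilon^4\le t^{-6}+5s^2t^{-4}\le10^{-3}\,t^{-4}.
\]
Since $\E[F_0^2]=1+\epsilon^2\,\E[R'^2]\in[1,2]$, we may take $F=F_0/\|F_0\|_2$ and $\vartheta=5t\|F_0\|_2$.
\end{proof}

\begin{remark}
One may also regard $X_0$ as the latent variable. Then $F_0$ is a homogeneous sum in the signs with $\sigma(Z)$-measurable coefficients, in the sense of \cite[Section~4.3]{DV}. Its connected sum does not increase, by the triangle inequality and because removing the index $0$ connects no new quadruple. Its conditional variance is
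\[
  1+2\epsilon\,n^{-1/2}\sum_k\widehat R(\{k\})+\epsilon^2\sum_{1\le|S|\le40t^4}\widehat R(S)^2 .
\]
Hence $\nu\le2\epsilon\sqrt q+\epsilon^2=O(t^{-2})$, which is negligible compared with $1/t$.
\end{remark}

\subsection{Lower bounds and optimal constants}

\begin{theorem}[Lower bounds]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le\ell\le m$ and $\ell/m\le\alpha\le1$. There exists a functional $F\in\chaos_{[\ell,m]}$ of finitely many independent, finitely valued random variables such that $\E[F^2]=1$, $\tau(F)\le\alpha$ and
\[
  d_W(F,\Normal(0,1))\ge c\,\alpha^{1/4},\qquad d_K(F,\Normal(0,1))\ge c\,\alpha^{1/4}.
\]
Moreover, $\zeta_r(F,\Normal(0,1))\ge c\,\alpha^{r/4}$ for every $1<r\le2$.
\end{theorem}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
Let $\alpha_0=1/(41t_0^4)$, and suppose first that $\alpha\le\alpha_0$. We take the functional of proposition~\ref{prop:example} with $t=\lfloor(41\alpha)^{-1/4}\rfloor$. Then $t\ge t_0$ and $t^{-4}\le16\cdot41\,\alpha$, so $\tau(F)\le\alpha$.

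We replace each $\xi_k$ by a product of $\ell$ new independent signs. This changes neither the joint law of the components nor the way their index sets intersect. The law of $F$ and $\tau(F)$ are thus unchanged. The orders of the components now lie between $\ell$ and
\[
  40\,\ell t^4+1\le41\,\ell t^4\le\ell/\alpha\le m .
\]

Put $c_0=s^6/2$. Since $\E[\sin(\vartheta N)]=0$, the test functions $\sin(\vartheta x)/\vartheta$ and $\sin(\vartheta x)/(2\vartheta^r)$ give
\[
  d_W(F,\Normal(0,1))\ge\frac{c_0}{\vartheta},\qquad\zeta_r(F,\Normal(0,1))\ge\frac{c_0}{2\vartheta^r}.
\]
For the Kolmogorov distance, let $K=\sqrt{2/c_0}$ and $h(x)=\sin(\vartheta x)\,\ind_{\{|x|\le K\}}$. We have $\E h(N)=0$, and $\E h(F)\ge c_0-K^{-2}=c_0/2$ by Chebyshev's inequality. The total variation of $h$ is at most $2K\vartheta+2$, so
\[
  d_K(F,\Normal(0,1))\ge\frac{c_0}{4(K\vartheta+1)} .
\]
The three bounds follow, because $1\le\vartheta\le10\,\alpha^{-1/4}$.

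If $\alpha>\alpha_0$, we take the normalized sum of $k_0=\lceil1/\alpha_0\rceil$ independent products of $\ell$ signs. It lies in the chaos of order $\ell$, and its connected sum is $1/k_0\le\alpha$. Its law is fixed and is not normal, so its distances $d_W$ and $d_K$ to $\Normal(0,1)$ are positive absolute constants. For $\zeta_r$, the test function $\frac12\cos x$ gives a positive bound which does not depend on $r$, since $\cos^{k_0}(k_0^{-1/2})<e^{-1/2}$.
\end{proof}

\begin{corollary}[Optimal constants]
\label{cor:optimal}
Let the suprema below run over all conditionally independent families, and over the functionals with $\E[F\,|\,Z]=0$, $\sigma_Z=1$ and $\tau(F)<\infty$. For $1\le\ell\le m$,
\[
  c\,(m/\ell)^{1/4}\le\sup_{F\in\chaos_{[\ell,m]}}\frac{d_W(F,\Normal(0,1))}{\sqrt{\tau(F)}}\le7\,(m/\ell)^{1/4},
\]
and for $1<r\le2$,
\[
  c\,(m/\ell)^{(2-r)/4}\le\sup_{F\in\chaos_{[\ell,m]}}\frac{\zeta_r(F,\Normal(0,1))}{\sqrt{\tau(F)}}\le8\,(m/\ell)^{(2-r)/4}.
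\]
With no restriction on the degree, for $0<\alpha\le1$,
\[
  c\,\alpha^{1/4}\le\sup_{\tau(F)\le\alpha}d_W(F,\Normal(0,1))\le\sqrt2\,\alpha^{1/4}.
\]
The same bounds hold if the suprema are restricted to independent families.
\end{corollary}

\begin{proof}[Proof of corollary~\ref{cor:optimal}]
The upper bounds are those of theorem~\ref{thm:upper}. The first two lower bounds follow from theorem~\ref{thm:lower} with $\alpha=\ell/m$. The last one follows from it with $\ell=1$ and $m=\lceil1/\alpha\rceil$.
\end{proof}

\begin{remark}
\label{rem:hypotheses}
Corollary~\ref{cor:optimal} does not impose the auxiliary hypotheses of \cite{DV}. We indicate how the functional of proposition~\ref{prop:example} stands with respect to them. Condition (EGF) asks that the square of the component in the chaos of order $p$ have degree at most $2p$. This is automatic on a finite product space. Condition (H2) bounds the ratios $\E[W_I^2]\,\E[W_J^2]/\E[W_I^2W_J^2]$. By \eqref{eq:fourth}, these are at most $2$ for the nonzero components.

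Condition (H1) bounds the ratios $\E[W_IW_J\,|\,\mathcal G^a]/(W_{I\setminus\{a\}}W_{J\setminus\{a\}})$, with the convention $W_\emptyset=1$. Our probability space is finite, so an arbitrarily small perturbation makes every component of order at most $m$ nowhere zero. Both (H1) and (H2) then hold with finite constants, while $\tau$ and $d_W$ change as little as we wish. A constant in \eqref{eq:DV} which depends on $m$ alone must therefore be at least of order $m^{1/4}$ under these hypotheses too. We do not claim that (H1) holds with a constant uniform in $m$.
\end{remark}

Three questions are left open. Theorem~\ref{thm:lower} identifies the worst case in $\chaos_{[\ell,m]}$ at every level $\alpha\in[\ell/m,1]$ of the connected sum, which determines the best constant, but it does not cover smaller levels. For the Kolmogorov distance we have proved the lower bound only. Finally, our example gains its cancellations from the expectation over the random coefficients. We do not know whether the constant is also unbounded for Rademacher polynomials with deterministic coefficients.

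\end{document}
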